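# Tight Bounds for Constrained $k$-Center Clustering with Intersecting Cannot-Link Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained $k$-center has a 2-approximation when its cannot-link sets are disjoint. The difficulty of intersecting sets is usually attributed to feasibility, which is graph coloring. We determine the approximability of the problem when that obstacle is removed, namely when the conflict graph is perfect. Unless $\mathcal P=\mathcal{NP}$, the best polynomial-time ratio is $\Theta(k)$ with $k$ centers, and it is $\Theta(\log k)$ with $\alpha k$ centers for every constant $\alpha>1$. The first lower bound holds for every fixed $k$, on the real line. The second rules out every constant bicriteria approximation and extends to $k$-median and $k$-means. We also consider two families of disjoint cannot-link sets in place of one. Here ratio $c\log k$ is already $\mathcal{NP}$-hard with $k$ centers, whereas $(1+\varepsilon)k$ centers permit ratio $O(1/\varepsilon)$.

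## 1 Introduction

Background knowledge often enters a clustering task as must-link (ML) and cannot-link (CL) constraints [1]. Guo, Jia, Liao, Lu and Xue [2] showed that, for the $k$-center objective, disjoint CL sets cost nothing in approximability. Their algorithm attains ratio 2, which is optimal even without constraints [3]. However, constraints collected from several sources usually intersect, and it is suggested in [2] that the methods for disjoint sets extend to that case. This paper determines what guarantee such an extension can have.

### 1.1 Problem Formulation

The input consists of $n$ points $P$ in a metric space with distance $d$, an integer $k$, a family of ML sets, and a family of CL sets that may intersect. A *feasible clustering* is a partition of $P$ that keeps each ML set together and puts the points of each CL set in different clusters. Every cluster has a center in $P$. The *radius* is the largest distance from a point to the center of its cluster, and $r^*$ is the least radius of a feasible clustering with at most $k$ clusters.

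Contract every ML set to a vertex, merging sets that overlap, and let every other point be a vertex by itself. The *conflict graph* $G$ joins two vertices if they meet a common CL set. We assume that no vertex contains two points of one CL set. Feasible clusterings are then exactly the proper colorings of $G$.

A *$(K,\rho)$-approximation* is a polynomial-time algorithm that, whenever $G$ is $k$-colorable, returns a feasible clustering with at most $K$ clusters and radius at most $\rho r^*$.

Our algorithms choose each center from its own cluster. Our lower bounds use no ML sets and bound cluster diameters, so they also hold when centers may be placed anywhere. We allow points to share a location. An arbitrarily small perturbation removes such coincidences.

### 1.2 Challenge

Deciding whether a constrained instance is feasible is $\mathcal{NP}$-complete, by reduction from coloring [4]. That argument never uses the distances. It leaves open whether clustering is hard when the constraints are easy to satisfy.

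To pose this question properly, every induced subgraph of $G$ must be easy to color, since the metric can place any subset of the points far from the rest. The natural setting is therefore the class of *perfect* graphs, in which every induced subgraph has chromatic number equal to its clique number. We use three standard facts [5], [6].

- **(P1)** A perfect graph, and hence each of its induced subgraphs, can be colored optimally in polynomial time.
- **(P2)** Comparability graphs of partial orders, their complements, interval graphs, and line graphs of bipartite multigraphs are perfect.
- **(P3)** Perfection is preserved by adding a vertex adjacent to all others, and by gluing two perfect graphs along a clique.

Disjoint CL sets give a disjoint union of cliques, which is perfect. We call an instance *two-family* if its CL sets split into two families and every vertex of $G$ meets at most one set of each. Its conflict graph is the line graph of a bipartite multigraph.

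The main obstacle to a large lower bound is that any region of diameter $O(r^*)$ can be colored optimally while ignoring its distances. A hard gadget inside such a region therefore costs an algorithm only a constant factor. We must combine many gadgets so that their small errors accumulate in a single cluster.

### 1.3 Other Related Work

**Constrained clustering.** Jia et al. [7] obtain the ratio 2 of [2] by local search, again for disjoint CL sets. Friggstad and Wu [8] give constant factors for facility location with disjoint groups of incompatible clients. Their hardness result for overlapping groups, like that of [4], comes from coloring. For bin packing with conflicts, an optimal coloring algorithm suffices for a constant factor [9]. Our results show that clustering behaves differently.

**Techniques.** Our upper bounds apply ball growing [10], shifting [11] and the rounding theorem of Karp et al. [12]. The logarithmic lower bounds start from the set cover reduction of Lund and Yannakakis [13]. We remove its short cycles in the manner of the sparse incomparability lemma [14], [15]. Set cover gadgets were previously chained to amplify a radius gap for asymmetric $k$-center [16]. Encoding routings as colorings is familiar from [17], [18].

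### 1.4 Results and Contribution

**Theorem 1.** *Consider constrained $k$-center on instances whose conflict graph is perfect.*

*(a) For $0\le s<k$ there is a $\big(k+s,\;O(\frac{k}{s+1}\log(s+2))\big)$-approximation. On the real line the ratio improves to $O(\frac{k}{s+1})$.*

*(b) Fix $k$ and $s$ with $k\ge18(s+1)$. Unless $\mathcal P=\mathcal{NP}$, there is no $\big(k+s,\;\frac{k}{9(s+1)}-1\big)$-approximation, even on the real line.*

*(c) For every $\alpha>1$ there is an $(\alpha k,\;4\log_\alpha k+6)$-approximation.*

*(d) For every constant $\alpha\ge1$ there is $c_\alpha>0$ such that, unless $\mathcal P=\mathcal{NP}$, there is no $(\alpha k,\;c_\alpha\log k)$-approximation.*

**Theorem 2.** *There is $c>0$ such that, unless $\mathcal P=\mathcal{NP}$, there is no $(k,\;c\log k)$-approximation for two-family instances. The same holds for interval conflict graphs. For $0\le s<k$, two-family instances have a $\big(k+s,\;O(\frac{k}{s+1})\big)$-approximation in every metric.*

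The resulting ratios are as follows.

| CL sets | $k$ centers | $\alpha k$ centers, constant $\alpha>1$ |
|---|---|---|
| one disjoint family [2] | $2$ | at most $2$ |
| two disjoint families | between $\Omega(\log k)$ and $O(k)$ | $O(1)$ |
| perfect conflict graph | $\Theta(k)$ | $\Theta(\log k)$ |

The lower bounds are the main contribution. They use two ways of accumulating error.

- Section 3 builds a tree of gadgets. Along some branch, the left-to-right order of the clusters is largely reversed.
- Sections 4 and 5 run each round of gadgets in a new coordinate, so an error made in one round can never be undone.

In each reduction, a YES instance has small optimum radius, and in a NO instance every feasible clustering within the budget has large radius. This suffices because $k$-colorability can be tested first, by (P1).

## 2 Algorithm for Perfect Conflict Graphs

Fix a representative point for each vertex of $G$, and measure distances between vertices at their representatives. Fix an optimal clustering, and let $\eta\le2r^*$ be its largest cluster diameter. Every point is within $\eta$ of its representative.

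We may assume that $\eta$ is known. Indeed, we can try every pairwise distance, including 0, and keep the best output that has at most $k+s$ clusters.

### 2.1 Ball Growing and the Algorithm

For a vertex set $U$, let $\chi(U)$ be the chromatic number of $G[U]$.

> **Algorithm 1: Ball growing by chromatic number**
>
> **Input:** $G$, $k$, $s$ and $\eta$.
>
> 1. Set $\varepsilon\leftarrow(s+1)/k$ and $U\leftarrow V(G)$.
> 2. While $U\neq\emptyset$:
>    - Pick $v\in U$, and let $B_j=\{u\in U: d(u,v)\le j\eta\}$ for $j\ge0$.
>    - Find the least $j$ with $\chi(B_{j+1})<(1+\varepsilon)\chi(B_j)$.
>    - Color $G[B_{j+1}]$ optimally. Output each color class as a cluster, centered at one of its representatives.
>    - Set $U\leftarrow U\setminus B_{j+1}$.

### 2.2 Correctness of Alg. 1

**Lemma 1.** *Alg. 1 outputs at most $k+s$ clusters. Their radius is at most $(4J+6)r^*$, where*
$$J=\min\left\{\frac{\ln k}{\ln(1+\varepsilon)},\ \frac1\varepsilon+\frac{\ln(s+1)}{\ln(1+\varepsilon)}\right\}.$$

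*Proof.* Call $B_j$ the *core* of its iteration. If an optimal cluster meets a core, all its remaining vertices lie in $B_{j+1}$ and are removed. Thus no optimal cluster meets two cores, and the chromatic numbers of the cores sum to at most $k$. The output therefore has fewer than $(1+\varepsilon)k=k+s+1$ clusters.

For $i<j$ we have $\chi(B_{i+1})\ge(1+\varepsilon)\chi(B_i)$, and all these values lie between 1 and $k$. This gives the first bound on $j$. Each such step also adds at least 1, so the value reaches $1/\varepsilon$ within $1/\varepsilon$ steps. After that it can grow by a factor of at most $\varepsilon k=s+1$, which gives the second bound. Finally, the radius is at most $2(j+1)\eta+\eta$. ∎

*Proof of Thm. 1(a) and (c).* For $s<k$ we have $\ln(1+\varepsilon)\ge\varepsilon\ln2$, so Lem. 1 gives the first claim of (a). For (c), take $s=\lfloor\alpha k\rfloor-k$, so that $1+\varepsilon>\alpha$.

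On the real line, Alg. 1 handles the case $\eta=0$. Otherwise, cut the line into intervals of length $L=2\eta k/(s+1)$ at a random offset, and color the vertices of each interval optimally. An optimal cluster meets at most $1+\eta/L$ intervals in expectation. Hence some offset uses at most $k+\lfloor(s+1)/2\rfloor\le k+s$ colors. There are $O(n)$ distinct partitions to try, and the radius is at most $L+\eta$. ∎

## 3 Lower Bound with Few Extra Centers

We first build a gadget that, on a NO instance, forces some cluster to cross between two neighboring locations. We then apply it repeatedly.

### 3.1 The Crossing Gadget

**Definition 1.** A *port* is a 4-clique with two vertices marked *left* and two marked *right*. A proper 4-coloring of a graph with ports is *aligned* if, in every port, the left vertices have colors 1 and 2 and the right vertices have colors 3 and 4.

Given a family $\varphi$ of triples of variables, it is $\mathcal{NP}$-complete to decide whether the variables can be split into two sides with no triple on one side [19]. If they can, we call $\varphi$ *splittable*.

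**Lemma 2.** *From $\varphi$ one can construct in polynomial time a perfect graph $\Gamma$ with vertex-disjoint ports, such that $\Gamma$ has an aligned coloring if and only if $\varphi$ is splittable.*

*Proof.* Start with one vertex per variable. For each triple $\{x_1,x_2,x_3\}$, add five vertices $a,b,c,f,h$ and the relations
$$h<c<a,\qquad c<b,\qquad h<f,\qquad x_1<a,\qquad x_2<b,\qquad x_3<f.$$
The comparability graph of the resulting partial order is perfect. Its only triangles are those of the form $hca$ and $hcb$.

We extend this graph by three operations.

- To *pin* a vertex to a side, add three new vertices that form a 4-clique with it. Make this clique a port in which the given vertex is marked with that side.
- To *separate* an edge $uv$, add two new vertices, each adjacent to $u$ and $v$. Pin one to the left and the other to the right.
- To *tie* an edge $uv$, add a new vertex $w$ adjacent to $u$ and $v$. Then separate $uw$ and $vw$.

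For each triple, tie $x_1a$ and separate $x_2b$, $bc$, $x_3f$ and $fh$. Each operation only glues cliques onto cliques, so the resulting graph $\Gamma$ is perfect by (P3).

Suppose $\Gamma$ has an aligned coloring. Put the vertices of colors 1 and 2 on the left, and the others on the right. No triangle lies on one side. Hence a separated edge has its ends on opposite sides, and a tied edge has them on the same side. It follows that $a,c,h$ are on the sides of $x_1,x_2,x_3$, respectively. Since $hca$ is a triangle, the triple is split.

Conversely, suppose the variables are split. Extend the sides to all vertices as the operations and the port marks prescribe. Every triangle of $\Gamma$ has the form $hca$, contains a separated edge, or lies in a port. So no triangle lies on one side. Each side thus induces a triangle-free perfect graph, which is 2-colorable. This gives an aligned coloring. ∎

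### 3.2 A Tree of Gadgets

Let $k=3m$ with $m\ge2$. A *frame* is a $k$-clique of the conflict graph with three points at each of the locations $1,\dots,m$ on the real line. We begin with a single frame, the *root*.

To *expand* a frame $F$, do the following for every $i<m$, every pair $A\subset F$ at location $i$, and every pair $B\subset F$ at location $i+1$.

1. Add a new copy of $\Gamma$, and join all its vertices to all of $F\setminus(A\cup B)$.
2. Place the right vertices of its ports at $i+1$, and its other vertices at $i$.
3. For each port, declare its union with $F\setminus(A\cup B)$ to be a *child frame* of $F$.

Expand all frames of depth less than $k^3$, and make every edge a CL set. For fixed $k$ the instance has polynomial size. Each step glues on the join of $\Gamma$ with a $(k-4)$-clique, along that clique. So the conflict graph is perfect.

**Lemma 3.** *If $\varphi$ is splittable, then $r^*\le1$. Otherwise, every feasible clustering with at most $k$ clusters has a cluster of diameter at least $2m/3-1$.*

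*Proof.* Suppose $\varphi$ is splittable, and take the root points as centers. Color each copy of $\Gamma$ by an aligned coloring. Use the clusters of $A$ as colors 1 and 2, and those of $B$ as colors 3 and 4. By induction on depth, every frame point is at the location of its center. Every other point is within distance 1 of its center.

Now suppose $\varphi$ is not splittable, and fix a feasible clustering. Each frame meets each of the $k$ clusters exactly once. Number the clusters so that the root points at location $i$ lie in clusters $3i-2$, $3i-1$ and $3i$. For a frame $F$, let $p_F(c)$ be the location of its point in cluster $c$, and put
$$\Phi(F)=\sum_{c=1}^k c\cdot p_F(c).$$
This is an integer with $0<\Phi(F)<k^3$. Let $\mathrm{med}_F(i)$ be the median of the three cluster numbers that $F$ has at location $i$.

Suppose that $F$ is expanded and $\mathrm{med}_F(i)<\mathrm{med}_F(i+1)$ for some $i$. Let $A$ be the two points of $F$ at $i$ with the smallest numbers, and let $B$ be the two at $i+1$ with the largest. Both numbers on $A$ are then smaller than both numbers on $B$.

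The corresponding copy of $\Gamma$ can use only these four clusters. By Lem. 2, it has a port whose left vertices are not in the two clusters of $A$. The numbers on the right vertices of this port have a smaller sum than those on $B$. Hence its child frame $F'$ satisfies $\Phi(F')\le\Phi(F)-1$.

Starting from the root, this step can be taken fewer than $k^3$ times. We therefore reach a frame $F$ with
$$\mathrm{med}_F(1)>\mathrm{med}_F(2)>\dots>\mathrm{med}_F(m).$$
Let $c=\mathrm{med}_F(1)$. At every location, the two smallest numbers are at most $c$, so $c\ge2m$. Cluster $c$ thus contains a root point at location $\lceil c/3\rceil\ge2m/3$ and a point of $F$ at location 1. ∎

*Proof of Thm. 1(b).* Let $m=\lfloor k/(3(s+1))\rfloor$. Take $s+1$ copies of the instance above, each built for $3m$ clusters, together with $k-3m(s+1)$ unconstrained points. Place these pieces on the line at mutual distance at least $k$.

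If $\varphi$ is splittable, then $r^*\le1$. Otherwise, consider a feasible clustering with at most $k+s$ clusters. If some cluster meets two pieces, its diameter is at least $k$. If none does, each copy needs at least $3m$ clusters and each extra point needs one. Then some copy receives exactly $3m$ clusters, and Lem. 3 applies. In both cases the radius is at least $m/3-1/2>\frac{k}{9(s+1)}-1$. ∎

## 4 Lower Bound with Many Extra Centers

Spare clusters can be reused throughout the tree of Section 3. To withstand them, we build an instance in which every cluster must follow a directed path, while each error changes a coordinate permanently.

### 4.1 Set Systems without Short Cycles

The *incidence graph* of a set system joins each set to its elements. We use the following standard consequence of the PCP and parallel repetition theorems [20], [21], [22].

**Label Cover.** For every $\gamma>0$ there are constants $L$ and $\Delta$ for which the following is $\mathcal{NP}$-hard. The input is a $\Delta$-regular bipartite graph with a map $\pi_e:[L]\to[L]$ on each edge $e=uv$, where $u$ is the left end. A labeling $\lambda$ satisfies $e$ if $\pi_e(\lambda(u))=\lambda(v)$. One must distinguish the case where some labeling satisfies all edges from the case where every labeling satisfies less than a $\gamma$ fraction.

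The usual statement gives constant degrees $d_1$ and $d_2$ on the two sides. To obtain a regular graph, replace each vertex on side $i$ by $d_i$ copies, and join all copies of adjacent vertices. This preserves the optimal fraction.

**Lemma 4.** *For every $B\ge1$ there is $b$ such that the following is $\mathcal{NP}$-hard for every fixed $g$. The input is an integer $\tau$ and a set system with $\nu\ge\tau$ sets and $\mu$ elements, where $\nu+\mu\le b\tau$. Every element lies in some set, and the incidence graph has maximum degree at most $b$ and girth greater than $g$. One must distinguish:*

- *YES: some $\tau$ sets cover all elements;*
- *NO: every cover has more than $B\tau$ sets.*

*Proof.* **Step 1: bounded degree.** We follow [13]. Put $B_0=2B$ and take Label Cover with $\gamma=1/(8B_0^2)$. Create a set $S_{w,a}$ for each vertex $w$ and label $a$. Create an element $(e,X)$ for each edge $e=uv$ and each $X\subseteq[L]$. This element lies in $S_{u,a}$ if $\pi_e(a)\in X$, and in $S_{v,a}$ if $a\notin X$.

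Let $\tau_0$ be the number of vertices. A labeling that satisfies all edges gives a cover of size $\tau_0$.

Conversely, take a cover of size at most $B_0\tau_0$, and let $A(w)$ be the set of labels that it uses at $w$. Since $(e,A(v))$ is covered, $\pi_e(A(u))$ meets $A(v)$. The average of $|A(u)|+|A(v)|$ over the edges is at most $2B_0$. So at least half of the edges have $|A(u)||A(v)|\le4B_0^2$. Choosing each label at random from $A(w)$ then satisfies at least a $\gamma$ fraction in expectation.

This proves the gap $B_0$ without the girth condition. For some constant $b_0$, the degrees are at most $b_0$, and there are at most $b_0\tau_0$ sets and elements in total.

**Step 2: a template of constant size.** Color the incidence graph with $b_0^2+1$ colors, so that distinct vertices within distance 2 get different colors. The *shape* of an element is its own color together with the set of colors of the sets containing it. Let $h$ be the number of possible shapes, which is a constant.

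Take a block $V_c$ of $N$ new vertices for each color $c$. For every shape $\sigma$, with set of colors $C$, we want a family $\mathcal T_\sigma$ of tuples from $\prod_{c\in C}V_c$ with two properties.

1. Whenever $A_c\subseteq V_c$ and $|A_c|\ge N/2$ for all $c\in C$, some tuple of $\mathcal T_\sigma$ lies in $\prod_{c\in C}A_c$.
2. The *template*, which joins every tuple of every family to its entries, has maximum degree at most $b$ and girth greater than $g$.

Put $q=2^{-b_0}$, $R=8b_0/q$ and $b=8b_0h^2R/q$. Note that $b$ does not depend on $g$. For each shape, draw $RN$ tuples independently and uniformly.

By the Chernoff and union bounds, every product in property 1 contains at least $qRN/2$ tuples of its family, except with probability at most
$$h\,2^{b_0N}e^{-qRN/8}=h(2/e)^{b_0N}.$$

Delete each tuple that has an entry lying in at least $b$ other tuples. Also delete one tuple from each cycle of length at most $g$. By Markov's inequality, a given tuple is deleted for the first reason with probability at most $b_0hR/b$. This accounts for at most $qRN/8$ deletions in expectation. The expected number of cycles of length $2\ell$ is at most $(hRN)^\ell(b_0/N)^\ell$, which does not depend on $N$.

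For large $N$, therefore, fewer than $qRN/2$ tuples are deleted with probability at least $1/2$. So both properties can be achieved with a constant $N$, and exhaustive search finds such a template.

**Step 3: the product.** Create a set $(S,v)$ for each old set $S$ and each $v$ in the block of its color. Create an element $(e,t)$ for each old element $e$ and each tuple $t$ in the family of its shape. Put $(e,t)$ in $(S,v)$ if $e\in S$ and $v$ is an entry of $t$. Let $\tau=N\tau_0$. There are at most $Rb_0\tau\le b\tau$ sets and elements.

Projection to the second component maps the new incidence graph into the template. It is injective on every neighborhood, because distinct elements of one old set have different shapes. Hence the degrees are at most $b$. A cycle maps to a closed non-backtracking walk, so the girth exceeds $g$.

An old cover of size $\tau_0$ gives a new cover of size $\tau$. Conversely, take a new cover of size at most $B\tau$. Select the old sets that have more than $N/2$ copies in it. There are at most $2B\tau_0$ of them. If they missed an element $e$, property 1, applied to the unused copies, would give an uncovered element $(e,t)$. So they form an old cover. ∎

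### 4.2 Layers and Types

Apply Lem. 4 with $\Lambda=b^2$ and $g=2\Lambda$. Give each element a *layer* in $[\Lambda]$, so that the elements of any one set have distinct layers. Give every set and every element a *type* in $\mathbb Z_D$, so that distinct vertices within distance $2\Lambda$ in the incidence graph have different types. Greedy coloring achieves both, with a constant $D\ge2$.

Let $\mathcal I$ consist of $D$ disjoint copies of this system, where the types in copy $i$ are shifted by $i$. Then $\mathcal I$ has exactly $\nu$ sets and $\mu$ elements of each type. Moreover:

- in the YES case, $\mathcal I$ has a cover with exactly $\tau$ sets of each type;
- in the NO case, every cover of $\mathcal I$ has more than $BD\tau$ sets.

**Lemma 5.** *Let $S_0,e_1,S_1,\dots,e_m,S_m$ be a walk in the incidence graph of $\mathcal I$ whose elements have increasing layers. If $S_0$ and $S_m$ have the same type, then $S_0=S_1=\dots=S_m$. In all cases, the type of $S_m$ differs from that of every $e_i$.*

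*Proof.* The walk has length at most $2\Lambda$, which proves the last claim. For the same reason, equal types force $S_0=S_m$. The walk is then closed, and it visits each $e_i$ once. If $S_{i-1}\neq S_i$, the rest of the walk connects these two sets while avoiding $e_i$. This gives a cycle of length at most $2\Lambda$, a contradiction. ∎

Let $T=\Lambda+\lceil\log_2(\nu+\mu)\rceil$. Our metric space is $(\mathbb Z_D\cup\{*\})^T$ with the Hamming distance. A *site* is a string with no $*$. A *fiber of round $j$* is a string $x$ whose only $*$ is in coordinate $j$. The $D$ sites that agree with $x$ elsewhere lie *on* $x$, and they are at distance 1 from it. There are $D^T$ sites, which is polynomial in $\nu+\mu$.

### 4.3 The Instance and Its Analysis

Take $B=2\alpha+1$ and $k=\tau D^T$. For each fiber $x$ and each element $e$ of $\mathcal I$, create a point $(x,e)$ located at $x$. Then $n=T\mu D^T\le bTk$, and $\log k=O(T)$.

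We define an acyclic digraph on these points and on auxiliary *junctions* $\langle j,z\rangle$, where $0\le j\le T$ and $z$ is a site. For each fiber $x$ of round $j$ and each site $z$ on $x$, it has the following arcs:

- $\langle j-1,z\rangle\to\langle j,z\rangle$;
- $\langle j-1,z\rangle\to(x,e)$ and $(x,e)\to\langle j,z\rangle$, whenever $e$ lies in a set of type $z_j$;
- $(x,e)\to(x,e')$, whenever $e$ and $e'$ share a set and $e$ has the lower layer.

Two points form a CL set if neither can reach the other. The conflict graph is the complement of a comparability graph, so it is perfect. A set of points is a feasible cluster exactly when it lies on a directed path.

**Lemma 6.** *In the YES case, there is a feasible clustering with at most $k$ clusters, each of diameter at most 2.*

*Proof.* Fix a cover with $\tau$ sets of each type. For every site $z$ and every $i\in[\tau]$, form a path through the junctions $\langle0,z\rangle,\dots,\langle T,z\rangle$. In round $j$, it visits in layer order the points $(x,e)$ such that $z$ is on $x$ and $e$ is in the $i$th chosen set of type $z_j$.

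These $k$ paths cover all points. Each point on a path is at distance 1 from the site $z$ of that path. Assign each point to one path that contains it. ∎

**Lemma 7.** *In the NO case, take any feasible clustering with at most $\alpha k$ clusters, and delete any set of at most $Tk$ points. Some cluster still has diameter greater than $T/\Lambda$.*

*Proof.* Extend each remaining cluster to a directed path from level 0 to level $T$. Let its junctions be $\langle0,z^0\rangle,\dots,\langle T,z^T\rangle$. The sites $z^{j-1}$ and $z^j$ can differ only in coordinate $j$.

A cluster is *active* on a fiber if it has a point there. It is active on at most one fiber in each round. It *slips* in round $j$ if it is active in that round and $z^{j-1}\ne z^j$.

Fix a fiber $x$. Let $a_x$ be the number of clusters that are active on it and do not slip in its round. Let $u_x$ be the number that are active on it and slip, and let $o_x$ be the number of deleted points at $x$.

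The path of a non-slipping cluster enters and leaves $x$ through sets of the same type. By Lem. 5, its elements on $x$ all lie in one set of $\mathcal I$. A slipping cluster has at most $\Lambda$ points on $x$, and each of them, like each deleted point, can be covered by one set. Hence $\mathcal I$ has a cover of size at most $a_x+\Lambda u_x+o_x$, and so
$$a_x+\Lambda u_x+o_x>BD\tau.$$

Sum this over the $TD^{T-1}$ fibers. Since $\sum_x a_x\le\alpha Tk$ and $\sum_x o_x\le Tk$, we obtain
$$\Lambda\sum_xu_x>(B-\alpha-1)Tk=\alpha Tk.$$
Thus some cluster slips in rounds $j_1<\dots<j_m$ with $m>T/\Lambda\ge1$.

Compare a point of this cluster from round $j_1$ with one from round $j_m$. In each of the coordinates $j_1$ and $j_m$, exactly one of the two has a $*$. Each intermediate coordinate $j_i$ changes in round $j_i$ and in no other round, so the points differ there as well. Their distance is therefore at least $m$. ∎

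*Proof of Thm. 1(d).* In the YES case $r^*\le2$, by Lem. 6. In the NO case every feasible clustering with at most $\alpha k$ clusters has radius greater than $T/(2\Lambda)$, by Lem. 7. The gap is $T/(4\Lambda)=\Omega(\log k)$, and the hidden constant depends only on $\alpha$. ∎

The same instances give lower bounds for the sum objectives.

**Corollary 1.** *Fix $\alpha\ge1$, and allow $\alpha k$ clusters. On perfect conflict graphs, it is $\mathcal{NP}$-hard to approximate constrained $k$-median within $c\log k$, metric $k$-means within $c\log^2k$, and Euclidean $k$-means within $c\log k$. Here $c>0$ depends only on $\alpha$.*

*Proof.* In the YES case, every point is within distance 2 of its center. In the NO case, more than $Tk\ge n/b$ points are farther than $T/(2\Lambda)$ from their centers. Otherwise, deleting those points would contradict Lem. 7. This proves the first two claims.

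For the third, encode each symbol by a standard basis vector. Squared Euclidean distances then equal twice the Hamming distances. The YES cost is at most $4n$. In the NO case, more than $n/b$ points have squared distance greater than $T/(2\Lambda)$ from their centers. ∎

## 5 Two Families of Disjoint CL Sets

### 5.1 Hardness with $k$ Centers

We use the system $\mathcal I$ with $B=2$, and the same sites and fibers. Put $M=\nu+\mu$.

A *network* is an acyclic arrangement of nodes joined by directed wires, in which each node has equally many inputs and outputs. *Entry* wires have no tail, and *exit* wires have no head. A *routing* matches the inputs of each node to its outputs. It thereby moves a *token* from each entry to a distinct exit.

**Lemma 8.** *From $\mathcal I$ one can construct in polynomial time a network with $M$ entries and $M$ exits of each type, with the following property. In the YES case, some routing sends every token to an exit of the same type as its entry. In the NO case, every routing changes the type of more than $D\tau$ tokens.*

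*Proof.* Each set $S$ has a *track*. It begins at an entry of the type of $S$, passes the elements of $S$ in layer order, and ends at a *collector* node for that type.

An element $e$ that lies in $f$ sets has two nodes. The first receives the $f$ tracks. It outputs $f-1$ wires to the second node, and one *waste* wire. The second node also receives an entry of the type of $e$, and it outputs the $f$ continuing tracks.

The collector of type $t$ receives $\nu$ tracks. It outputs $\nu-\tau$ exits of type $t$ and $\tau$ waste wires. A final node receives all $D(\mu+\tau)$ waste wires and outputs $\mu+\tau$ exits of each type.

In the YES case, fix a cover with $\tau$ sets of each type. At each element, choose one set of the cover that contains it. Send the token on that track to waste, and replace it with the element's own token. Keep all other tokens on their tracks. The tokens of the sets outside the cover reach their collectors and fill the exits there. Exactly $\mu+\tau$ tokens of each type remain, and the final node sorts them.

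Now take any routing. Call a set *successful* if its token stays on its track all the way to the collector. At each element one track token goes to waste, so the unsuccessful sets form a cover. In the NO case, fewer than $D(\nu-2\tau)$ sets are therefore successful.

By Lem. 5, a token that reaches the collector of its own type must be the token of a successful set. The collectors have $D(\nu-\tau)$ exits in total, so more than $D\tau$ of these exits receive a token of another type. ∎

*Proof of the lower bounds in Thm. 2.* Let $k=MD^T$, so that $\log k=O(T)$. Place a copy of the network on every fiber. For each site $z$ and each $j<T$, identify two bundles of $M$ wires:

- the exits of type $z_j$ on the round-$j$ fiber through $z$;
- the entries of type $z_{j+1}$ on the round-$(j+1)$ fiber through $z$.

The result is a single network with $k$ entries. Each of its wires becomes a point. An entry or exit of a copy is located at its site, and every other wire is located at its fiber.

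Consider a node $u$ with $r$ inputs on a fiber $x$. Add a set $F_u$ of $k-r$ new points, with $DM-r$ of them at $x$ and $M$ at each site not on $x$. Create the two CL sets
$$\mathrm{In}(u)\cup F_u\qquad\text{and}\qquad\mathrm{Out}(u)\cup F_u,$$
each of size $k$. The sets of the first kind are pairwise disjoint, and so are those of the second kind. The instance is therefore two-family.

In the YES case, use the routing of Lem. 8 in every copy, so that each token returns to its starting site after every round. Give each token a cluster consisting of its wires, centered at its first wire. The points of $F_u$ go to the $k-r$ tokens that avoid $u$. Those at $x$ go to tokens whose sites lie on $x$, and the others go to tokens of their own site. This clustering has radius at most 1.

In the NO case, take a feasible clustering with $k$ clusters. At every node, the inputs and the outputs use the same clusters, namely those missing from $F_u$. Matching them by cluster gives a routing in which each token stays inside one cluster.

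By Lem. 8, more than a $\tau/M\ge1/b$ fraction of the tokens change coordinate $j$ in round $j$. Some token therefore changes more than $T/b$ coordinates. Its first and last wires are at distance greater than $T/b$, so the radius exceeds $T/(2b)=\Omega(\log k)$.

For interval graphs, omit the sets $F_u$ and their CL sets, and order the nodes topologically. Before the first node and after each node, make a CL set of the $k$ wires that cross that position. The conflict graph is an interval graph. Consecutive CL sets differ by replacing $\mathrm{In}(u)$ with $\mathrm{Out}(u)$, so the same analysis applies. ∎

Duplicating each point that lies in two CL sets, and joining its two copies by an ML set, makes all the CL sets disjoint. The disjointness hypothesis of [2] must therefore be understood to hold after the ML sets are contracted.

### 5.2 Approximation with Extra Centers

We use the following rounding theorem [12]. Let $A$ be a rational matrix in which the positive entries of every column sum to at most $t$, and the negative entries sum to at least $-t$. Then any rational vector $x$ can be rounded in polynomial time, each coordinate up or down, to a vector $\hat x$ with $(A\hat x-Ax)_i<t$ for every row $i$.

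*Proof of the upper bound in Thm. 2.* Guess $\eta$ as in Section 2. By adding singleton CL sets, assume that every vertex meets exactly one set of each family. Put $Q=\lfloor2k/(s+1)\rfloor+1$.

Form a proximity graph by joining vertices at distance at most $\eta$. Each optimal cluster is a clique of this graph. Choose a maximal set of *anchors* at pairwise hop distance greater than $4Q$.

Color each component that has a single anchor optimally. This uses no more clusters than the optimum uses there. Let $N$ be the set of anchors in the remaining components, and let $k'$ be the number of optimal clusters in those components.

From each anchor in $N$, follow a shortest path toward another anchor, and take the vertices at hop distances $0,2,\dots,2Q-2$. All the vertices taken are distinct and pairwise nonadjacent, so they lie in different optimal clusters. Hence $|N|\le k/Q$.

On the remaining components, solve the following LP. It has a variable $x_{vc}\ge0$ whenever $c\in N$ is within $4Q+1$ hops of $v$:
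$$\min\sum_{c\in N}y_c\quad\text{s.t.}\quad\sum_cx_{vc}=1\ \text{ for all }v,\qquad\sum_{v\in Y}x_{vc}\le y_c\ \text{ for all }c\text{ and all CL sets }Y.$$
Sending each optimal cluster to a nearby anchor shows that the optimum is at most $k'$.

Multiply the equality rows by $-2$, and round $x$ with $t=2$. Every vertex is then assigned to at least one anchor, and we keep one such assignment. Each CL set sends fewer than $y_c+2$ vertices to anchor $c$.

These vertices are the edges of a bipartite multigraph of maximum degree less than $y_c+2$. By Kőnig's edge-coloring theorem, fewer than $y_c+2$ clusters suffice for them. The total number of clusters is at most $k+2k/Q<k+s+1$, and the radius is at most $(8Q+3)\eta$. ∎

## 6 Conclusion

Intersecting CL sets pose an obstacle that is independent of feasibility. Even when every induced subgraph of the conflict graph can be colored optimally, the best ratio is linear in $k$ with $k$ centers, and logarithmic with any larger constant multiple of $k$. Ball growing attains both orders. With exactly $k$ centers, the constant ratio for one disjoint family is lost as soon as a second family is added.

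## Limitation and Future Work

**The intermediate range.** With $k+s$ centers, our bounds match on the real line. In general metrics they differ by a factor of $O(\log(s+2))$. We have also not optimized the dependence of $c_\alpha$ on $\alpha$.

**Two families.** With exactly $k$ centers, the ratio lies between $\Omega(\log k)$ and $O(k)$. We do not know whether a polylogarithmic ratio is achievable.

**Sum objectives.** Cor. 1 has no matching upper bound here, and it concerns intersecting sets only. It does not decide whether $k$-means with disjoint CL sets has a constant-factor approximation.
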